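# The Exact Lifshitz Tail of Sparse Random Graphs via Weighted Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1988, Bray and Rodgers predicted that the fraction of Laplacian eigenvalues of a sparse Erdős–Rényi graph lying in $(0,\lambda]$ decays like $\exp(-\text{const}/\sqrt\lambda)$. The power of $\lambda$ has since been confirmed, but the known upper and lower bounds have different constants. We prove that the constant exists for every mean degree $c\neq1$, and we compute it as an explicit integral. We also find the sharp constants in the annealed and almost sure decay of return probabilities on supercritical Galton–Watson trees, for every offspring law with finite mean that allows leaves or unbranched paths. The proofs build on the walk analysis of graph convolutions by Chen, Schmidt-Hieber, Donnat and Klopp, in which walks confined to a thin part of the graph dominate the variance.

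## 1 INTRODUCTION

The small eigenvalues of a graph Laplacian determine how slowly diffusion relaxes and how much noise survives repeated neighborhood averaging. In a sparse random graph, these eigenvalues come from rare regions that hold a random walk for a long time. Their density is therefore exponentially small, a phenomenon known as a Lifshitz tail. Bare paths already give the correct order of the exponent. To find the constant, one must identify the most likely slow region and rule out every competitor.

**Setting.** Let $\sigma_c$ be the limiting eigenvalue distribution of the Laplacian of the Erdős–Rényi graph $G(n,c/n)$. We ask whether
$$\lim_{\lambda\downarrow0}\sqrt\lambda\,\log\sigma_c\big((0,\lambda]\big)\tag{1}$$
exists, and what its value is. The companion problem for a Galton–Watson tree is to find the limit of $L^{-1/3}$ times the logarithm of the return probability after $2L$ steps.

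**Contributions.** The results are as follows.

- We determine (1) for all $c\ne1$, for the combinatorial and the normalized Laplacians.
- We determine the annealed and almost sure constants on Galton–Watson trees. For return probabilities, their ratio is $2^{2/3}$ if leaves are possible and $4^{2/3}$ otherwise.
- We show that bare paths never give the correct constant when leaves are possible. The constant is attained by paths carrying side trees whose size varies along the path.
- As an application, we obtain the sharp logarithmic decay of the variance of a deep linear graph convolutional network (GCN) on these graphs.

## 2 RELATED WORK

*Lifshitz tails of random graphs* were predicted by Bray and Rodgers (1988) through non-rigorous arguments. For $c<1$, Khorunzhiy, Kirsch and Müller (2006) proved upper and lower bounds of the predicted form, with different constants.

*Return probabilities on Galton–Watson trees* were studied by Piau (1998). He proved an annealed lower bound $\exp(-CL^{1/3})$, and an upper bound of the same form for trees without leaves. Müller and Stern (2025) obtained this upper bound for bounded offspring laws. Heydenreich, Müller and Terveer (2026) extended it to all laws with finite mean and deduced a Lifshitz tail for $c>1$. For bounded degrees, almost sure bounds of this order follow from anchored expansion (Virág, 2000; Chen and Peres, 2004). To our knowledge, these works leave both the existence and the values of the constants open. Our proofs do not use their estimates.

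*Walk analysis* was used by Chen, Schmidt-Hieber, Donnat and Klopp (2025) to study GCNs. They write the variance at a node as a sum of squared walk weights and bound it from below by the Cauchy–Schwarz inequality. By retaining only the walks along a low-degree path or an attached cycle, they show that such a structure overrides the fast decay produced by a regular tree. We apply this idea to the rarest relevant structures of a random tree, and we prove that the resulting lower bound is sharp.

Several other ingredients are classical. Our recursion is Gaussian elimination on a tree (see Jacobs and Trevisan, 2011). The removal of rare slow regions resembles the method of Virág (2000). The resampling in Proposition 3 is modeled on the fractional moment method of Aizenman and Molchanov (1993).

**Notation.** We write $A$ for the adjacency matrix, $d_v$ for the degrees, $\Delta=\operatorname{diag}(d_v)-A$, and $\mathcal Q(g)=\sum_{\{v,w\}\text{ edge}}(g_v-g_w)^2$. The Euclidean norm is $\|\cdot\|$. In a tree $\mathcal T$ with root $o$, the parent of $v$ is $v^-$, and $\mathcal T_v$ consists of $v$ and its descendants. Constants $C$ may change between lines. They may depend on the offspring law and on fixed parameters, but never on $h$, $\lambda$ or $R$.

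## 3 LAPLACIANS ON GALTON–WATSON TREES

We treat three operators together. Let $H=M^{-1/2}\Delta M^{-1/2}$, where $M=\operatorname{diag}(m_v)$ is one of the following. Isolated vertices receive mass one.

| $\mu$ | $m_v$ | Operator |
|---|---|---|
| 1 | $1$ | combinatorial Laplacian |
| 2 | $d_v$ | normalized Laplacian of simple random walk |
| 3 | $d_v+1$ | $I-T$, where $T$ is the GCN convolution |

Write $\|g\|_m^2=\sum_vm_vg_v^2$. Let $\mathcal T$ be a Galton–Watson tree with offspring law $(p_k)$ and generating function $f$. Let $\nu$ be the spectral measure of $H$ at the root.

**Assumption 1.** *We have $1<f'(1)<\infty$ and $p_0+p_1>0$. If $\mu=1$, all moments of the offspring law are finite.*

Let $q$ be the extinction probability and $\gamma=f'(q)\in(0,1)$. We write $\mathbb P^*$ and $\mathbb E^*$ for conditioning on survival. If $p_0>0$, let $s_*\in(q,1)$ be the unique solution of $sf'(s)=f(s)$, and set
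$$\kappa=\int_q^{s_*}\sqrt{\frac{\log\big(f(s)/(sf'(s))\big)}{\log\big(s/f(s)\big)}}\,\Big(\frac1s-\frac{f'(s)}{f(s)}\Big)ds,\qquad\beta=1.\tag{2}$$
If $p_0=0$, set $\kappa=\frac\pi2\log(1/p_1)$ and $\beta=2$.

**Standard facts.** We use the following results.

1. Finitely supported functions form a core for $H$. For $\mu>1$ the operator is bounded; for $\mu=1$ see Wojciechowski (2008).
2. The expected eigenvalue distribution of $H$ on $G(n,c/n)$ converges weakly to $\sigma_c=\mathbb E\nu$, computed on the Poisson$(c)$ tree. For $\mu=1$ see Bordenave and Lelarge (2010). For $\mu>1$, local convergence gives convergence of moments.
3. The tree is $\mathbb P^*$-almost surely transient. Conditioned on extinction, it is a Galton–Watson tree $\mathcal B$ with generating function $f(qs)/q$, called a *bush*. Under $\mathbb P^*$, the numbers $Z$ and $J$ of children of the root with infinite and finite subtrees satisfy
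$$\mathbb E^*[t^Zw^J]=\frac{f((1-q)t+qw)-f(qw)}{1-q}.\tag{3}$$
Given $(Z,J)$, these subtrees are independent, with law $\mathbb P^*$ and the law of $\mathcal B$, respectively (Lyons and Peres, 2016).
4. For a finite measure $\rho$ on $[0,\infty)$ and $a>0$, we have $\log\rho([0,\lambda])\sim-a/\sqrt\lambda$ as $\lambda\downarrow0$ if and only if $\log\int e^{-tx}\rho(dx)\sim-3(a^2t/4)^{1/3}$ as $t\to\infty$. This is de Bruijn's Tauberian theorem (Bingham, Goldie and Teugels, 1987, Theorem 4.12.9).

## 4 THEORETICAL RESULTS FOR SPARSE RANDOM GRAPHS

**Theorem 1.** *Under Assumption 1,*
$$\lim_{\lambda\downarrow0}\sqrt{\mu\lambda}\,\log\mathbb E^*\nu([0,\lambda])=-\kappa,$$
*and, $\mathbb P^*$-almost surely,*
$$\lim_{\lambda\downarrow0}\sqrt{\mu\lambda}\,\log\nu([0,\lambda])=-2\beta\kappa.$$

The next result answers (1). Put $I(u)=u-1-\log u$. For $c>0$ with $c\ne1$, let $\gamma\in(0,1)$ solve $I(\gamma)=I(c)$, and define
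$$\kappa(c)=\int_\gamma^1\sqrt{\frac{\log(1/u)}{I(c)-I(u)}}\;\frac{1-u}{u}\,du.$$

**Theorem 2.** *For each of the three operators,*
$$\lim_{\lambda\downarrow0}\sqrt{\mu\lambda}\,\log\sigma_c\big((0,\lambda]\big)=\begin{cases}-2\kappa(c),&0<c<1,\\-\kappa(c),&c>1.\end{cases}$$

The factor two arises because a finite component needs two slow regions to produce a small nonzero eigenvalue. In the giant component, one suffices.

For $\mu\in\{2,3\}$, let $r_L=\big((I-H)^{2L}\big)_{oo}$. For $\mu=2$, this is the return probability of simple random walk after $2L$ steps. For $\mu=3$, it is the variance at the root after $L$ GCN layers are applied to uncorrelated noise of variance one.

**Corollary 1.** *Under Assumption 1, as $L\to\infty$,*
$$\log\mathbb E^*r_L\sim-3\Big(\frac{\kappa^2L}{2\mu}\Big)^{1/3},\qquad\log r_L\sim-3\Big(\frac{2\beta^2\kappa^2L}{\mu}\Big)^{1/3}\quad\mathbb P^*\text{-a.s.}$$
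*On $G(n,c/n)$ with $c>1$, the average GCN variance satisfies*
$$\lim_{n\to\infty}\frac{\mathbb E\|T^L\|_F^2}{n}=\sigma_c(\{0\})+\exp\Big(-(3+o(1))\big(\kappa(c)^2L/6\big)^{1/3}\Big).$$

### 4.1 Bounds for the Tail via Weighted Walks on the Tree

Give the root of a finite tree $\mathcal B$ an extra parent, where functions are required to vanish. Let $\Lambda(\mathcal B)$ be the minimum of $\mathcal Q(g)/\|g\|^2$, with the extra edge included in $\mathcal Q$.

For small $h>0$, give each step of a walk out of a vertex $w$ the weight $(d_w-h^2)^{-1}$. Write $1+h\xi_v$ for the total weight of the walks from $v$ that stop on first reaching $v^-$. Splitting at the first step gives
$$\xi_v=F\Big(h+\sum_{w^-=v}\xi_w\Big),\qquad F(x)=\begin{cases}x/(1-hx),&x<1/h,\\\infty,&x\ge1/h.\end{cases}\tag{4}$$
We take (4) as the definition and call $\xi_o$ the *value* of $\mathcal B$. Appendix B shows that $\Lambda(\mathcal B)\le h^2$ exactly when the value is infinite.

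A *decoration* is a family of $J$ independent bushes, where $\mathbb Ew^J=f'(qw)/\gamma$. Let $N$ be one plus their total size; thus $N=1$ if $p_0=0$. Decorations occur in two ways.

- Summing over a distinguished child in a bush gives a factor $\gamma$, and the subtrees of its siblings form a decoration.
- By (3), $\mathbb P^*(Z=1)=\gamma$, and given $Z=1$ the finite subtrees form a decoration.

One step up a decorated path thus costs a factor $\gamma$ and raises the value from $x$ to about $x+h(N+x^2)$. This leads us to define $\vartheta(x)>0$ by
$$\gamma\,\mathbb E\,e^{\vartheta(x)(N+x^2)}=1.\tag{5}$$
Appendix B shows that $\kappa=\int_0^\infty\vartheta(x)\,dx$.

**Proposition 1.** *If $p_0>0$, then $\mathbb P(\Lambda(\mathcal B)\le h^2)=e^{-(\kappa+o(1))/h}$ as $h\downarrow0$. The same holds with the additional requirement $|\mathcal B|\le h^{-2}$.*

Since $\gamma\mathbb P(N=1)=p_1$, equation (5) gives $\vartheta(x)<\log(1/p_1)/(1+x^2)$ when $p_0>0$. Hence $\kappa$ is strictly smaller than the cost $\frac\pi2\log(1/p_1)$ of a bare dangling path.

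The next result rules out cheaper structures in the infinite tree. Fix a depth $R$. A *marking of density $\pi$* is a set $\mathcal M$ of non-root vertices of depth at most $R$ with the following property: whether $v\in\mathcal M$ depends only on $\mathcal T_v$ and the depth of $v$, and has probability at most $\pi$.

**Proposition 2.** *Fix $\epsilon\in(0,1)$. For small $h$ and every $R\ge1$, there are a marking $\mathcal M$ of density $e^{-(1-\epsilon)\beta\kappa/h}$ and an event $\mathcal A$ with $\mathbb P^*(\mathcal A^c)\le e^{-(1-\epsilon)\kappa/h}$ such that*
$$\mathcal Q(g)\ge h^2\|g\|^2$$
*for every $g$ vanishing on $\mathcal M$ and beyond depth $R$, provided that $g_o=0$ or $\mathcal A$ occurs.*

We also need to know that the marks have little influence on the root. Let $\Delta_R$ and $H_R$ be the principal submatrices on the vertices of depth at most $R$. Put $u(z)=\sqrt{m_o}\,(\Delta_R-zM)^{-1}\delta_o$.

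**Proposition 3.** *Fix $p\in(1,2]$ and $\epsilon\in(0,1)$. For small $\lambda$, every $R\ge1$, every $z$ with $|z|=\lambda$ and $|\operatorname{Im}z|\ge\lambda^3$, and every marking of density $\pi$,*
$$\mathbb E\sum_{v\in\mathcal M}d_v|u_v(z)|^p\le C\lambda^{-19}\pi^{1-\epsilon}.$$

The choice $p=2$ gives the annealed upper bound, and $p\downarrow1$ gives the almost sure one.

For the lower bounds, let $X$ be the continuous-time walk with generator $-M^{-1}\Delta$. An *$h$-trap at $v\ne o$* is a set $\mathcal U$ of at most $h^{-2}$ vertices that supports some $g\ne0$ with $\mathcal Q(g)\le h^2\|g\|^2$. We require $\mathcal U$ to be either $\mathcal T_v$ or a descending path from $v$ whose vertices each have one child. Then
$$\mathbb P(\text{there is an $h$-trap at }v\mid v\in\mathcal T)\ge e^{-(\beta\kappa+o(1))/h}.\tag{6}$$
For $p_0>0$, this follows from Proposition 1. For $p_0=0$, use a path of $\lceil\pi/h\rceil$ vertices and its sine eigenfunction.

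**Proposition 4.** *Fix $\epsilon>0$. There is a sequence $h_j\downarrow0$ with $h_{j+1}/h_j\to1$ for which the following holds $\mathbb P^*$-almost surely. For all large $j$, some vertex has an $h_j$-trap and is reached from $o$ by time $C/h_j$ with probability at least $e^{-(\beta\kappa+\epsilon)/h_j}$.*

## 5 CONCLUSION

A single constant $\kappa$, defined through the weights of walks on a decorated path, governs the Lifshitz tail, the return probability and the GCN variance. Averaging over the tree pays once for a trap near the root. In a fixed tree, the walk must reach a distant trap, and the probability of doing so enters squared. The critical case $c=1$, where the integral vanishes, and the lower-order corrections are not covered here.

## A PROOFS OF MAIN THEOREMS

### A.1 Proof of Theorem 1

**Upper bounds.** Fix $\epsilon\in(0,1/4)$ and $p\in(1,2]$. Take $\mathcal M$ and $\mathcal A$ from Proposition 2 with $h=(1+\epsilon)^2\sqrt{\mu\lambda}$. Let $\Gamma=C\operatorname{diag}(d_v1_{v\in\mathcal M})$. By (B.5), on $\mathcal A$,
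$$H':=M^{-1/2}(\Delta_R+\Gamma)M^{-1/2}\ge(1+\epsilon)\lambda.$$

Put $k=\lceil1/\lambda\rceil$ and
$$\chi(x)=\frac1{1+(x/\lambda)^{2k}}=-\frac1{2k}\sum_{j=1}^{2k}\frac{z_j}{x-z_j},$$
where the $z_j$ are the roots of $z^{2k}=-\lambda^{2k}$. They satisfy $|z_j|=\lambda$ and $|\operatorname{Im}z_j|\ge\lambda/k\ge\lambda^3$. On $\mathcal A$ we have $\chi(H')_{oo}\le(1+\epsilon)^{-2/\lambda}$.

For $z=z_j$, write $u=u(z)$ and $G'=(\Delta_R+\Gamma-zM)^{-1}$. Two applications of the resolvent identity give
$$\big[(H_R-z)^{-1}-(H'-z)^{-1}\big]_{oo}=u^\top(\Gamma-\Gamma G'\Gamma)u.$$
Since $M^{-1/2}\Gamma M^{-1/2}\le H'$,
$$\|\Gamma^{1/2}G'\Gamma^{1/2}\|\le\|H'(H'-z)^{-1}\|\le1+\lambda^{-2}.$$
Hence, on $\mathcal A$,
$$\chi(H_R)_{oo}\le(1+\epsilon)^{-2/\lambda}+C\lambda^{-2}\sum_{j}\sum_{v\in\mathcal M}d_v|u_v(z_j)|^2.$$
The map $x\mapsto x^{p/2}$ is subadditive. Proposition 3 therefore gives, for small $\lambda$ and all $R$,
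$$\mathbb E^*\big[(\chi(H_R)_{oo})^{p/2};\mathcal A\big]\le e^{-(1-3\epsilon)\beta\kappa/h}.\tag{A.1}$$

By Fact 1, $H_R\to H$ in the strong resolvent sense, so
$$\lim_{R\to\infty}\chi(H_R)_{oo}=\int\chi\,d\nu\ge\tfrac12\nu([0,\lambda]).$$
Take $p=2$ in (A.1) and use $\chi\le1$ on $\mathcal A^c$. This gives $\mathbb E^*\nu([0,\lambda])\le4e^{-(1-3\epsilon)\kappa/h}$.

For general $p$, Markov's inequality and Fatou's lemma give
$$\mathbb P^*\Big(\nu([0,\lambda])>2e^{-2(1-4\epsilon)\beta\kappa/(ph)}\Big)\le2e^{-\epsilon\kappa/h}.$$
Apply the Borel–Cantelli lemma along $\lambda=n^{-2}$, and use monotonicity between these values. Letting $\epsilon\downarrow0$ and $p\downarrow1$ proves both upper bounds.

**Lower bounds.** Let $\mathcal U$ be an $h$-trap at $v$. Let $\phi>0$ be the ground state of $M^{-1}\Delta$ restricted to $\mathcal U$. By (B.4), its eigenvalue satisfies $\lambda_{\mathcal U}\le(1+o(1))h^2/\mu$.

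By gambler's ruin, the walk from $v$ reaches a given maximizer of $\phi$ before leaving $\mathcal U$ with probability at least $1/|\mathcal U|$. Since $\phi$ is superharmonic on $\mathcal U$, we get $\phi_v\ge\max\phi/|\mathcal U|$. The walk from $v$ therefore remains in $\mathcal U$ up to time $s$ with probability at least $e^{-s\lambda_{\mathcal U}}/|\mathcal U|$.

Let $\omega$ be the probability of reaching $v$ from $o$ by time $t/2$. Reversibility, the Cauchy–Schwarz inequality and $\sum_{w\in\mathcal U}m_w\le3|\mathcal U|$ give
$$\int e^{-tx}\nu(dx)=\sum_w\frac{m_o}{m_w}P_o(X_{t/2}=w)^2\ge\frac{P_o(X_{t/2}\in\mathcal U)^2}{3|\mathcal U|}\ge\frac{\omega^2e^{-t\lambda_{\mathcal U}}}{3|\mathcal U|^3}.\tag{A.2}$$

We take $h$ of order $t^{-1/3}$ and apply (A.2) in three situations.

- *Annealed bound, $p_0>0$.* Fix $k\ge2$ with $p_k>0$. Require the root to have $k$ children, the first with an $h$-trap and the second with an infinite subtree. This has probability at least $e^{-(\kappa+o(1))/h}$, and $\omega$ is bounded below.
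- *Annealed bound, $p_0=0$.* Require the first $\ell=\lceil\pi/(2h)\rceil$ vertices, starting at $o$, to have one child each. This has probability $e^{-(\kappa+o(1))/h}$. Let $\mathcal U$ be this path. The test function $\cos(\pi i/(2\ell))$ gives $\lambda_{\mathcal U}\le(1+o(1))h^2/\mu$, and the proof of (A.2) applies with $v=o$ and $\omega=1$.
- *Almost sure bound.* Use the trap from Proposition 4, for which $\omega^2\ge e^{-2(\beta\kappa+\epsilon)/h}$.

For $a>0$ we have $\min_h(a/h+th^2/\mu)=3(a^2t/(4\mu))^{1/3}$. Thus the Laplace transforms of $\mathbb E^*\nu$ and $\nu$ are at least
$$\exp\big(-(3+o(1))(a^2t/(4\mu))^{1/3}\big),$$
with $a=\kappa$ and $a=2\beta\kappa$, respectively. The upper bounds already proved give the matching estimates by Laplace's method. Fact 4 completes the proof. ∎

### A.2 Proof of Theorem 2

For Poisson$(c)$ offspring with $c>1$, the substitution $u=cs$ turns (2) into $\kappa(c)$, and the bush is a Poisson$(\gamma)$ tree. Every subcritical Poisson tree arises as such a bush. Proposition 1 therefore applies to it, with constant $\kappa(\gamma)=\kappa(c)$.

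**The case $c<1$.** Given the unrooted tree, the root is uniform. Hence
$$\sigma_c((0,\lambda])=\mathbb E\Big[\frac{\#\{\text{eigenvalues of }H\text{ in }(0,\lambda]\}}{|\mathcal T|}\Big].\tag{A.3}$$

For the upper bound, let $h=(1+\epsilon)\sqrt{\mu\lambda}$. Call an edge *slow* if both components left by its removal, rooted at its endpoints, have $\Lambda\le h^2$.

Suppose that $\Delta g=\lambda'Mg$ with $g\neq0$ and $0<\lambda'\le\lambda$. Then $g$ changes sign. Choose a component of $\{g>0\}$ and a component of $\{g<0\}$. The restriction $g'$ of $g$ to either one satisfies $\mathcal Q(g')\le\lambda\|g'\|_m^2$. By (B.3), $\mathcal Q(g')<h^2\|g'\|^2$ for small $\lambda$. An edge separating the two components is therefore slow.

The two sides of a distinguished edge at the root are independent Poisson$(c)$ trees. Using uniformity of the root again,
$$\begin{aligned}\sigma_c((0,\lambda])&\le\mathbb P(|\mathcal T|>h^{-2})+h^{-2}\,\mathbb E\#\{\text{slow edges at }o\}\\&=\mathbb P(|\mathcal T|>h^{-2})+h^{-2}c\,\mathbb P(\Lambda(\mathcal T)\le h^2)^2.\end{aligned}$$
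Since $|\mathcal T|$ has an exponential tail, this equals $e^{-(2\kappa(c)+o(1))/h}$.

For the lower bound, let $h=(1-\epsilon)\sqrt{\mu\lambda}$. With probability at least $e^{-(2\kappa(c)+o(1))/h}$, the root has exactly two children, and both subtrees have $\Lambda\le h^2$ and size at most $h^{-2}$. The two test functions have disjoint, non-adjacent supports. By (B.4) and the min–max principle, $H$ has two eigenvalues in $[0,\lambda]$, of which only one is zero. Apply (A.3) and let $\epsilon\downarrow0$.

**The case $c>1$.** We have
$$\sigma_c((0,\lambda])=q\,\sigma_\gamma((0,\lambda])+(1-q)\,\mathbb E^*\nu((0,\lambda]).$$
The first term has constant $2\kappa(c)$. By Theorem 1, $\mathbb E^*\nu(\{0\})=0$ and the second term has constant $\kappa(c)$, so it dominates. ∎

### A.3 Proof of Corollary 1

We have $r_L=\int(1-x)^{2L}\nu(dx)$. For $\mu=2$, the measure $\nu$ is symmetric about $1$ because trees are bipartite. For $\mu=3$, summing $2g_vg_{v^-}\ge-2g_v^2-g_{v^-}^2/2$ over the edges gives $A+I\ge-M/2$. Thus $\nu$ is supported on $[0,3/2]$.

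In both cases it suffices to integrate over $[0,1]$. For $\lambda<1$, this integral lies between $(1-\lambda)^{2L}\nu([0,\lambda])$ and $\int e^{-2Lx}\nu(dx)$. Optimize over $\lambda$ and apply Theorem 1 and Fact 4. The same argument for $\sigma_c$ with its atom at zero removed gives the last claim, by Theorem 2 and Fact 2. ∎

## B DERIVATION OF THE WALK WEIGHTS AND THE CONSTANT

### B.1 The Recursion

For $x<1/h$ and real $a,b$,
$$(a-b)^2-hxa^2+hF(x)b^2=(1-hx)\Big(a-\frac b{1-hx}\Big)^2\ge0.\tag{B.1}$$
Eliminating variables in $\mathcal Q(g)-h^2\|g\|^2$ from the leaves upward therefore produces the pivots $1-h(h+\sum_{w^-=v}\xi_w)$. The form is positive definite exactly when all pivots are positive. Hence $\Lambda(\mathcal B)\le h^2$ if and only if $\xi_o=\infty$.

For a tree with $n$ vertices,
$$\xi_o\ge hn,\qquad\text{and}\qquad\xi_o\le\frac{hn}{1-h^2n^2}\quad\text{if }hn<1.\tag{B.2}$$
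Both bounds follow by induction. The first uses $F(x)\ge x$. For the second, $1/F(x)=1/x-h$ gives
$$\frac1{\xi_o}\ge\frac{1-h^2(n-1)^2}{hn}-h\ge\frac{1-h^2n^2}{hn}.$$

### B.2 The Constant

Let $p_0>0$. The quantity $q\,\mathbb Ee^{\theta|\mathcal B|}$ is the smallest nonnegative solution of $s=e^\theta f(s)$. The function $s/f(s)$ increases on $[0,s_*]$. So, for $s\in[q,s_*]$ and $\theta=\log(s/f(s))$,
$$\mathbb Ee^{\theta|\mathcal B|}=\frac sq,\qquad\gamma\,\mathbb Ee^{\theta N}=e^\theta f'(s)=\frac{sf'(s)}{f(s)}.$$
In particular, $\theta_*=\log(s_*/f(s_*))$ satisfies $\gamma\mathbb Ee^{\theta_*N}=1$. If $p_0=0$, the same identity holds with $\theta_*=\log(1/p_1)$.

Equation (5) therefore has a unique solution $\vartheta(x)\in(0,\theta_*]$. The function $\vartheta$ is even and decreases strictly to zero on $[0,\infty)$. Since $\theta\mapsto\log\mathbb Ee^{\theta N}$ has slope at least one,
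$$|\vartheta(x)-\vartheta(y)|\le\theta_*|x^2-y^2|.$$
Integrating the inverse function gives
$$\int_0^\infty\vartheta(x)\,dx=\int_0^{\theta_*}\sqrt{\frac{-\log(\gamma\mathbb Ee^{\theta N})}{\theta}}\,d\theta.$$
For $p_0>0$, substituting $\theta=\log(s/f(s))$ yields (2). For $p_0=0$, we have $\vartheta(x)=\log(1/p_1)/(1+x^2)$, whose integral is again $\kappa$.

### B.3 Changing the Mass

For $\mu\in\{2,3\}$, on a tree with at least one edge,
$$\|g\|_m^2=(\mu-2)\|g\|^2+\sum_{v\ne o}(g_v^2+g_{v^-}^2).$$
The norms of $(g_v)_{v\ne o}$ and $(g_{v^-})_{v\ne o}$ differ by at most $\sqrt{\mathcal Q(g)}$. For finitely supported $g$ and small $h$, it follows that
$$\mathcal Q(g)\ge h^2\|g\|^2\ \Longrightarrow\ \mathcal Q(g)\ge\frac{h^2}{\mu+3h}\|g\|_m^2,\tag{B.3}$$
$$g_o=0,\ \ \mathcal Q(g)\le h^2\|g\|^2\ \Longrightarrow\ \mathcal Q(g)\le\frac{h^2}{\mu-2h}\|g\|_m^2.\tag{B.4}$$
Both implications are trivial for $\mu=1$.

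Now take $\mathcal M,\mathcal A$ from Proposition 2 with $h=(1+\epsilon)^2\sqrt{\mu\lambda}$. For small $\lambda$, every $g$ supported within depth $R$ satisfies
$$(1+\epsilon)\lambda\|g\|_m^2\le\mathcal Q(g)+C\sum_{v\in\mathcal M}d_vg_v^2+C(d_o+1)g_o^2\,1_{\mathcal A^c}.\tag{B.5}$$
Indeed, obtain $g'$ by setting $g$ to zero on $\mathcal M$, and also at $o$ if $\mathcal A$ fails. Proposition 2 and (B.3) give
$$(1+\epsilon)^2\lambda\|g'\|_m^2\le\mathcal Q(g')\le(1+\epsilon)\mathcal Q(g)+(1+\epsilon^{-1})\mathcal Q(g-g').$$
Then use $\mathcal Q(g-g')\le2\sum_vd_v(g_v-g_v')^2$ and $m_v\le d_v+1$.

## C PROOFS OF PROPOSITIONS

Fix $K>1$ and $\alpha\in(0,1)$. Put $\rho_0=(1+\gamma^{1-\alpha})/2<1$, and define
$$\Psi(x)=\int_0^x\vartheta(|y|\wedge K)\,dy,\qquad V(x)=e^{\alpha\Psi(x\wedge K)/h}\quad(0\le x\le\infty).$$
The function $\Psi$ is odd, is concave on $[0,\infty)$, and has slope in $[\vartheta(K),\theta_*]$. Also, $\Psi(K)\to\kappa$ as $K\to\infty$. If $p_0>0$, fix $s'\in(s_*,1)$.

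Let $\Sigma$ be the sum of the values of the bushes in a decoration. Uniformly over $|y|\le K$ and $N\le h^{-1/4}$, (B.2) gives
$$F(y+h+\Sigma)=y+h(N+y^2)+o(h).$$
Since $\Psi'$ is Lipschitz, the corresponding increase of $\Psi$ is $h\vartheta(y)(N+y^2)+o(h)$. Jensen's inequality and (5) now yield
$$\gamma\,\mathbb E\Big[e^{\alpha\{\Psi(F(y+h+\Sigma))-\Psi(y)\}/h};\ N\le h^{-1/4}\Big]\le\gamma^{1-\alpha}+o(1).\tag{C.1}$$

### C.1 Proof of Proposition 1

**Upper bound.** We prove that the value $\xi$ of a bush satisfies
$$\limsup_{h\downarrow0}\mathbb EV(\xi)\le s_*/q.\tag{C.2}$$
This implies $\mathbb P(\xi\ge K)\le Ce^{-\alpha\Psi(K)/h}$. The upper bound follows on letting $\alpha\uparrow1$ and $K\to\infty$.

Let $\xi^{(r)}$ be the value computed from the first $r$ generations, with $\xi^{(0)}=0$. These values increase to $\xi$. Put $Q_r=\mathbb EV(\xi^{(r)})$ and $\delta=\sqrt{1-\alpha}$. By (B.2), $\xi^{(r)}\le\delta$ implies $\alpha\xi^{(r)}\le h|\mathcal B|$. Therefore
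$$\mathbb E[V(\xi^{(r)});\xi^{(r)}\le\delta]\le\mathbb Ee^{\theta_*|\mathcal B|}=s_*/q.\tag{C.3}$$
Also, $F(x)\wedge K\le(x\wedge K)+2hK^2$ for $x\ge0$ and small $h$, so $V(F(x))\le CV(x)$.

If all children of the root have values at most $\delta$, then $V(\xi^{(r+1)})\le Ce^{\theta_*|\mathcal B|}$. Otherwise, distinguish a child with the largest value. This gives
$$Q_{r+1}\le C_0+\mathbb E\big[V(\xi^{(r)})\rho(\xi^{(r)});\ \xi^{(r)}>\delta\big],$$
where $C_0\ge1$ and
$$\rho(y)=\gamma\,\mathbb E\Big[\frac{V(F(y+h+\Sigma))}{V(y)};\ \text{all decoration values are at most }y\Big].$$
Here the decoration values are computed from $r$ generations, which only decreases them.

Put $C_1=C_0/(1-\rho_0)$ and suppose that $Q_r\le C_1$. We claim that $\rho\le\rho_0$ on $(\delta,\infty]$ for small $h$, uniformly in $r$. For $y\ge K$ we have $\rho(y)\le\gamma$. For $\delta<y<K$, estimate (C.1) handles the event $N\le h^{-1/4}$.

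To handle the remaining event, note that the ratio in $\rho(y)$ is at most $Ce^{\alpha\vartheta(y)\Sigma/h}$, by concavity. Since $\vartheta$ is strictly decreasing, there is $\zeta>0$ such that $\Psi(y)/y\ge(1+\zeta)^2\vartheta(y)$ on $[\delta,K]$. Thus, for $0\le x\le y$,
$$e^{(1+\zeta)\alpha\vartheta(y)x/h}\le V(x)^{1/(1+\zeta)}.$$
By (C.3), for small $h$,
$$\mathbb EV(\xi^{(r)})^{1/(1+\zeta)}\le s_*/q+C_1V(\delta)^{-\zeta/(1+\zeta)}\le s'/q.$$
The integrand in $\rho(y)$ therefore has $(1+\zeta)$-th moment at most $Cf'(s')/\gamma$. By Hölder's inequality, the event $N>h^{-1/4}$ contributes $o(1)$. This proves the claim.

Induction now gives $Q_r\le C_1$ for all $r$, so $\mathbb EV(\xi)\le C_1$. Applying this bound with some $\alpha'\in(\alpha,1)$ shows that $\mathbb E[V(\xi);\xi>\delta]\to0$. Since (C.3) also holds for $\xi$, we obtain (C.2).

**Lower bound.** Now let $\delta\in(0,1)$ be arbitrary. Choose $k\ge2$ with $p_k>0$, and fix a tree $\mathfrak t$ with offspring numbers in $\{0,k\}$ and size in $[\delta/h,2\delta/h]$. Then $\mathbb P(\mathcal B=\mathfrak t)\ge e^{-C_2\delta/h}$, where $C_2$ depends only on the offspring law.

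For a sequence $n_0,n_1,\ldots$ of positive integers, define
$$y_0=\delta,\qquad y_{i+1}=y_i+h(n_i+y_i^2).$$
Let $\ell\le K/h+1$ be the first index with $y_\ell\ge K$, and put $\ell'=\lceil1/(Kh)\rceil$.

For a vertex $v=v_0$ with successive ancestors $v_1,v_2,\ldots$, set $n_i=|\mathcal B_{v_{i+1}}|-|\mathcal B_{v_i}|$. Call $v$ *good* if $\mathcal B_v=\mathfrak t$, all $n_i\le h^{-1/2}$, and $v$ has depth exactly $\ell+\ell'$.

If a good vertex exists, then $|\mathcal B|\le Ch^{-3/2}\le h^{-2}$. Moreover, (B.2) and $F(x)\ge x+hx^2$ for $x\ge0$ give $\xi_{v_i}\ge y_i$. After $v_\ell$, the reciprocal of the value decreases by at least $h$ at each step, as long as the value is finite. It starts at most at $1/K$, so $\xi_o=\infty$.

The expected number of good vertices is
$$\mathbb P(\mathcal B=\mathfrak t)\sum_{(n_i)}\ \prod_{i<\ell+\ell'}\gamma\,\mathbb P(N=n_i),$$
where the sum runs over the admissible sequences. For $i<\ell$, write
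$$\gamma\,\mathbb P(N=n_i)=\widetilde P_{y_i}(n_i)\,e^{-\vartheta(y_i)(y_{i+1}-y_i)/h},\qquad\widetilde P_y(n)=\gamma\,\mathbb P(N=n)e^{\vartheta(y)(n+y^2)}.$$
By (5), each $\widetilde P_y$ is a probability law. These laws have uniformly exponential tails for $y\in[\delta,K]$, because $\vartheta(\delta)<\theta_*$.

Sample $n_i$ from $\widetilde P_{y_i}$ for $i<\ell$, and from the law of $N$ afterwards. The sequence is admissible with probability $1-o(1)$. For admissible sequences, the increments of $y_i$ are $O(\sqrt h)$ up to index $\ell$, so
$$\sum_{i<\ell}\vartheta(y_i)(y_{i+1}-y_i)=\int_\delta^K\vartheta(y)\,dy+o(1).$$
The expected number of good vertices is thus at least
$$\exp\Big(-\frac{\kappa+C_2\delta+K^{-1}\log(1/\gamma)+o(1)}h\Big).$$
Their number never exceeds $h^{-2}$. Divide by $h^{-2}$, and let $\delta\downarrow0$ and $K\to\infty$. ∎

### C.2 Proof of Proposition 2

Choose $\alpha$ and $K$ with $\alpha\Psi(K)>(1-\epsilon)\kappa$, and put $\tau=(\beta-1)K$. We assign labels $y_v$ from depth $R+1$ upward. At depths at most $R$, write $x_v=h+\sum_{w^-=v}y_w$.

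- If $\mathcal T_v$ is finite, set $y_v=\xi_v\wedge K$, and mark $v$ if $\xi_v\ge K$.
- If $\mathcal T_v$ is infinite and $v$ has depth $R+1$, set $y_v=-K$.
- If $\mathcal T_v$ is infinite and $v$ has depth at most $R$, mark $v$ if $F(x_v)\ge\tau$. Set $y_v=-K$ if $v$ is marked, and $y_v=F(x_v)\vee(-K)$ otherwise.

Let $\mathcal M$ consist of the marked non-root vertices of depth at most $R$. Let $\mathcal A$ be the event that $\mathcal T$ is infinite and $x_o\le0$.

**The inequality.** For $g$ as in the statement and every $v\ne o$ of depth at most $R+1$,
$$(g_v-g_{v^-})^2\ge hx_vg_v^2-hy_vg_{v^-}^2,$$
where the first term on the right is zero at depth $R+1$. If $g_v=0$, this holds because $hK\le1$. Otherwise $v$ is unmarked and $y_v\ge F(x_v)$, so it follows from (B.1). Summing over $v$ gives
$$\mathcal Q(g)\ge h^2\|g\|^2-hx_og_o^2,$$
which proves the required inequality.

**The probabilities.** A bush vertex is marked with probability at most $Ce^{-\alpha\Psi(K)/h}$, by (C.2). Such vertices exist only when $\beta=1$. For the other vertices we use
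$$W(x)=\exp\big(\alpha\{\Psi(K)+\Psi(x\wedge\tau)\}/h\big).$$
Note that $W(-K)=1$, $W(0)=e^{\alpha\Psi(K)/h}$ and $W(\tau)=e^{\alpha\beta\Psi(K)/h}$. For small $h$, this function has three properties.

(i) *For every real $x$, $W(F(x+h))\le1+CW(x)$.* If $x\le-2K$, the left side is at most one. If $|x|\le2K$, then $F(x+h)\le x+Ch$. If $x\ge2K$, then $W(x)$ is already maximal.

(ii) *If $\beta=1$ and $0\le y\le K$, then $W(x+y)\le W(x)V(y)$.* This holds because the integral of $\Psi'$ over an interval in $(-\infty,0]$ of length at most $y$ is at most $\Psi(y)$.

(iii) *For $y_1,\ldots,y_j\in[-K,\tau]$,*
$$W\Big(\sum_iy_i\Big)\le e_h^{\,j-1}\prod_iW(y_i),\qquad e_h=e^{-\alpha K\vartheta(K)/(2h)}.$$
It suffices to show, for real $x$ and $|y|\le K$, that
$$\Psi(x+y)-\Psi(x)-\Psi(y)\le\Psi(K)-K\vartheta(K)/2.$$
For $y\le0$, the left side is at most $\Psi(|y|)-|y|\vartheta(K)\le\Psi(K)-K\vartheta(K)$. For $y\ge0$, it is at most $2\Psi(y/2)-\Psi(y)\le\Psi(K/2)$. Both bounds are sufficient.

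Now condition on $\mathcal T_v$ being infinite. Let $Y$ be the expectation of $W(y_w)$ for a child $w$ with an infinite subtree. Suppose that $Y\le C_3:=4/(1-\rho_0)$, which holds at depth $R+1$. We estimate $\mathbb E^*W(F(x_v))$ using (3). When $p_0=0$, all factors involving bushes are omitted.

- The event $Z=1$, $N\le h^{-1/4}$ contributes at most $(\gamma^{1-\alpha}+o(1))Y$, by (C.1).
- The event $Z=1$, $N>h^{-1/4}$ contributes at most $1+CY\,\mathbb E[\prod_iV(\xi_i);N>h^{-1/4}]$, by (i) and (ii). The product runs over the decoration. Applying (C.2) with a slightly larger $\alpha$ bounds a moment of this product of order greater than one. By Hölder's inequality, the contribution is at most $1+o(1)$.
- The event $Z\ge2$ contributes at most $1+CY\,\mathbb E^*[(e_hY)^{Z-1}(s'/q)^J;Z\ge2]$, by (i)–(iii) and (C.2). This is $1+o(1)$, because $e_h\to0$ and (3) is finite at $t=1-s'$, $w=s'/q$.

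Thus $\mathbb E^*W(F(x_v))\le3+\rho_0Y$ for small $h$, uniformly in the depth. Since $W(y_v)\le1+W(F(x_v))$, we obtain $\mathbb E^*W(y_v)\le C_3$, which closes the induction.

By Markov's inequality, $v$ is marked with probability at most $C_3/W(\tau)$, and $\mathbb P^*(x_o>0)\le C_3/W(0)$. The choice of $\alpha$ and $K$ completes the proof. ∎

### C.3 Proof of Proposition 3

Let $\eta=|\operatorname{Im}z|$ and $G=(\Delta_R-zM)^{-1}$. Let $G^{(v)}$ be the corresponding inverse with row and column $v$ deleted. For $v\ne o$, the Schur complement formula on a tree gives
$$u_v=a_vG_{vv},\qquad a_v=\sqrt{m_o}\,G^{(v)}_{o,v^-},\qquad\frac1{G_{vv}}=d_v-zm_v-\sum_{w\sim v}G^{(v)}_{ww},$$
where the sum runs over neighbors of depth at most $R$. The diagonal entry at $w$ of any of these inverses has modulus at most $1/(\eta m_w)$. Consequently,
$$\frac{\eta|a_v|}{4d_v}\le|u_v|\le\frac{|a_v|}{\eta m_v}.\tag{C.4}$$

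Index the potential vertices by finite words, and set $a_v=0$ if $v\notin\mathcal T$. Then $a_v$ is independent of the offspring numbers at $v$ and its descendants. We also have
$$\mathbb E\big[(d_v/m_v)1_{v\in\mathcal M}\mid v\in\mathcal T\big]\le C\pi^{1-\epsilon}.$$
For $\mu>1$, this follows from $d_v\le m_v$. For $\mu=1$, it follows from Hölder's inequality and Assumption 1.

Put $S=\mathbb E\sum_vm_v|u_v|^p$. This is finite, since $|u_v|\le1/\eta$ and the offspring mean is finite. The left inequality in (C.4) gives $\sum_v\mathbb E|a_v|^p\le C\eta^{-p}S$. The right inequality then gives
$$\mathbb E\sum_{v\in\mathcal M}d_v|u_v|^p\le C\eta^{-4}\pi^{1-\epsilon}S.\tag{C.5}$$
It remains to prove that $S\le C\lambda^{-7}$.

Extend $u$ by zero beyond depth $R$. Its defining equation and the triangle inequality imply
$$(\Delta|u|)_v\le\lambda m_v|u_v|+\sqrt{m_o}\,1_{v=o}.$$
Multiply by $|u_v|^{p-1}$ and sum over $v$. For $a,b\ge0$, the Cauchy–Schwarz inequality gives
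$$(a-b)(a^{p-1}-b^{p-1})\ge\frac{4(p-1)}{p^2}(a^{p/2}-b^{p/2})^2.$$
So $g=|u|^{p/2}$ satisfies
$$(p-1)\mathcal Q(g)\le\lambda\|g\|_m^2+\sqrt{m_o}/\eta.$$

Apply (B.5) to $g$ at the higher level $2\lambda/(p-1)$, and let $\mathcal M_1$ be the marking for that level. Combining the two inequalities and taking expectations yields
$$\lambda S\le C\eta^{-2}+C\,\mathbb E\sum_{v\in\mathcal M_1}d_v|u_v|^p.$$
The density of $\mathcal M_1$ is exponentially small in $\lambda^{-1/2}$. By (C.5), the last term is at most $\lambda S/2$ for small $\lambda$. Hence $S\le C\lambda^{-1}\eta^{-2}\le C\lambda^{-7}$. ∎

### C.4 Proof of Proposition 4

Fix a small $\delta>0$. Let $v\neq o$, and let $w$ be a descendant $r$ generations below $v$. Let $\omega(v,w)$ be the probability that the walk from $v$ first reaches that generation at $w$, before visiting $v^-$ and by time $t_0$. This quantity is determined by the offspring numbers in generations $0,\ldots,r-1$ of $\mathcal T_v$.

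By gambler's ruin, $\omega(v,w)\le1/(r+1)$. By transience, there is $c_0>0$, independent of $r$, such that $\mathbb E\sum_w\omega(v,w)\ge c_0$ when $t_0=t_0(r)$ is large enough.

For large $r$, there must then be an integer $b\ge1$ with
$$\mathbb E\#\{w:\omega(v,w)\ge e^{-b}\}>e^{(1-\delta)b}.$$
Otherwise, grouping the weights by size would give $c_0\le\sum_{b\ge\log r}e^{1-b}e^{(1-\delta)b}$, and the right side tends to zero as $r\to\infty$.

Fix such $r$, $t_0$ and $b$. Select the descendants $w$ with $\omega(v,w)\ge e^{-b}$, and repeat the selection from each of them. The selected vertices form a Galton–Watson process with at most $e^b$ children per individual and mean greater than $e^{(1-\delta)b}$. By the Kesten–Stigum theorem, almost surely on survival, its $j$-th generation has at least $e^{(1-\delta)bj}$ members for all large $j$.

The generation sizes of $\mathcal T$ tend to infinity under $\mathbb P^*$, and the subtrees rooted in any one generation are independent under $\mathbb P$. Hence, $\mathbb P^*$-almost surely, the selected process survives from some vertex $v_0\neq o$. There are countably many possible $v_0$, so we may fix one.

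Put
$$h_j=\frac{\beta\kappa}{(1-2\delta)bj}.$$
Given the $j$-th selected generation, the subtrees of its members are independent Galton–Watson trees. By (6), each member has an $h_j$-trap with probability at least $e^{-(1-2\delta+o(1))bj}$. If there are at least $e^{(1-\delta)bj}$ members, the probability that none has a trap is at most $\exp(-e^{\delta bj/2})$ for large $j$. By the Borel–Cantelli lemma, some member has a trap for all large $j$.

By the strong Markov property, the walk from $o$ reaches this member by time $1+t_0j$ with probability at least
$$P_o(X_1=v_0)\,e^{-bj}=\exp\Big(-\frac{\beta\kappa+o(1)}{(1-2\delta)h_j}\Big).$$
Taking $\delta$ small enough completes the proof. ∎
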